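\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bo}{\bar\omega}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Second-Order Resolvability on Continuous Alphabets:\\ Beyond the Normal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the second-order term in the logarithm of the smallest codebook size that approximates an i.i.d.\ output of a memoryless channel within a fixed variational distance. If the information density has uniformly bounded second moments, this term is given by a single-letter modulus of continuity, up to constant factors and an error $O(\sqrt n)$. For compact input alphabets and densities that depend continuously on the input in the supremum norm, we prove a dichotomy. The term is $O(\sqrt n)$ if a certain linear program has a square-integrable dual solution. Otherwise it is negative and of larger order, and we determine it together with its leading constant. Every order $n^\alpha$ with $1/2<\alpha<1$ occurs. For a Gaussian channel with peak constraint and the target induced by a uniform input, clipping the output changes the term from $O(\sqrt n)$ to $-n^{1-o(1)}$. For the Poisson channel with a geometric target, it is asymptotic to an explicit negative multiple of $n/\log^2 n$.
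\end{abstract}

\section{Introduction}

Channel resolvability asks how many equiprobable codewords are needed to make the output of a channel close to a prescribed distribution. In secrecy proofs, this number is the amount of randomness spent on confusing the wiretapper~\cite{Hayashi,BlochLaneman}. Since a physical wiretap channel usually has continuous inputs and a code has finite length, one would like to know how quickly the required rate approaches its limit on continuous alphabets.

The problem goes back to Wyner~\cite{Wyner} and to Han and Verd\'u~\cite{HanVerdu}. For finite alphabets and an i.i.d.\ target, Watanabe and Hayashi~\cite{WH} showed that at every fixed variational distance in $(0,1)$, the limiting rate is the least mutual information $I^*$ of an input that induces the target. Under an additional condition on the channel, they also found the second-order term, which is a multiple of $\sqrt n$ at block length $n$. Yagi~\cite{Yagi} gave multi-letter formulas of first and second order for general sources and channels on countable alphabets. Frey, Bjelakovi\'c and Sta\'nczak~\cite{FBS} proved that $I^*$ remains the optimal rate for continuous channels with compact input alphabet. Extending a result of Cuff~\cite{Cuff}, they also obtained a second-order direct result on general alphabets, which is a normal approximation of the form $nI^*+O(\sqrt n)$ when applied to an optimal input. Their converse discretizes the output and gives no speed of convergence. It therefore leaves open whether $\sqrt n$ is the correct scale.

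\emph{We show that on continuous alphabets the correct scale can be far larger than $\sqrt n$, and we identify the single-letter quantity that governs it.} An observer of $n$ outputs cannot reliably notice a change of the single-letter output distribution by $1/\sqrt n$ in Hellinger distance. On finite alphabets, such a change lowers the mutual information by $O(1/\sqrt n)$. On continuous alphabets, recovering the input distribution from the output distribution can be an ill-posed problem, and the saving can be much greater. Under a moment condition, we prove that no codebook does essentially better than one that exploits this saving (Theorem~\ref{thm:order}). Under a compactness and continuity condition, we characterize when the saving dominates, and we then find its exact asymptotics (Theorem~\ref{thm:dichotomy}). We evaluate the saving for the Poisson channel with a geometric target (Theorem~\ref{thm:poisson}). We also show that peak-limited AWGN and Rayleigh fading channels keep the scale $\sqrt n$, while a clipping receiver can destroy it (Theorem~\ref{thm:gauss}).

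Several tools come from the estimation of linear functionals. The Hellinger modulus of continuity is due to Donoho and Liu~\cite{DonohoLiu}. Its treatment by convex duality and complex analysis follows Polyanskiy and Wu~\cite{PW}, and our criterion for the scale $\sqrt n$ is a one-sided analogue of van der Vaart's criterion for differentiability~\cite{vdV}. The converse combines the information spectrum argument of~\cite{WH} with tests against convex sets in the manner of Le~Cam and Birg\'e~\cite{LeCam,Birge}. Gauss quadratures were used as channel inputs in~\cite{WuVerdu}, and approximating $x\log x$ by polynomials of logarithmic degree is familiar from entropy estimation~\cite{JVHW,WuYang}.

\section{Preliminaries}

A \emph{channel} is a stochastic kernel $K$ from a Polish space $\cX$ to a Polish space $\cY$. We write $K_x$ for the output distribution at input $x$, $K_{x^n}$ for the product of $K_{x_1},\dots,K_{x_n}$, and $PK$ for the output distribution induced by an input distribution $P$. We abbreviate $\mu(g):=\int g\,d\mu$ and $Kg(x):=K_x(g)$. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\TV{\mu-\nu}:=\sup_A(\mu(A)-\nu(A))$.

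Fix a \emph{target distribution} $Q$ on $\cY$. A \emph{codebook} $\cC=(C(m))_{m=1}^M$ with $C(m)\in\cX^n$ induces the output distribution $P_\cC:=M^{-1}\sum_m K_{C(m)}$. For $\eps\in(0,1)$, we define
\[
M^*(n,\eps):=\min\{M:\ \TV{P_\cC-Q^n}\le\eps\text{ for some codebook $\cC$ of size }M\}.
\]
All asymptotic statements are for $n\to\infty$ with $K$, $Q$ and $\eps$ fixed.

We assume throughout that each $K_x$ has a density $w_x$ with respect to $Q$, jointly measurable in input and output, and that
\[
d(x):=D(K_x\|Q)=K_x(i(x,\cdot)),\qquad i(x,y):=\log w_x(y),
\]
is finite. The \emph{information density} $i$ is extended additively to words. We also assume that
\[
I^*:=\inf\{P(d):PK=Q\}
\]
is finite. If $PK=Q$, then $P(d)$ is the mutual information between input and output, so $I^*$ is the rate found in~\cite{WH,FBS}.

The norms of $L^2(Q)$ and $L^\infty(Q)$ are denoted by $\norm{\cdot}$ and $\norm{\cdot}_\infty$. With $w_P:=\int w_x\,P(dx)$, the Hellinger distance and the root of the $\chi^2$-divergence between $PK$ and $Q$ are
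\[
H(P):=\norm{\sqrt{w_P}-1},\qquad \chi(P):=\norm{w_P-1}.
\]
They satisfy the standard bounds
\begin{equation}\label{eq:product}
\TV{(PK)^n-Q^n}\le\sqrt n\,H(P)\le\sqrt n\,\chi(P).
\end{equation}
We define the \emph{modulus} $\omega$ and an auxiliary modulus $\bo\le\omega$ by
\[
\omega(\delta):=I^*-\inf\{P(d):H(P)\le\delta\},\qquad
\bo(\delta):=I^*-\inf\{P(d):\chi(P)\le\delta\}.
\]
Both are nondecreasing, vanish at $0$ and are at most $I^*$. Since $H^2$ and $\chi$ are convex in $P$, the functions $\omega(\sqrt{\cdot}\,)$ and $\bo$ are concave. Hence
\begin{equation}\label{eq:concave}
\omega(t\delta)\le t^2\omega(\delta),\qquad \bo(t\delta)\le t\,\bo(\delta)\qquad(t\ge1).
\end{equation}
A \emph{certificate} is a function $g\in L^2(Q)$ with $Q(g)=0$ and
\[
d(x)\ge I^*+Kg(x)\quad\text{for all }x\in\cX.
\]
It is a square-integrable dual solution of the linear program that defines $I^*$. In particular, a certificate always exists when both alphabets are finite.

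We will refer to the following conditions.
\begin{itemize}
\item[(A)] There is $V<\infty$ with $K_x(i(x,\cdot)^2)\le V$ for all $x$.
\item[(A$'$)] There is $V<\infty$ with $\operatorname{Var}_{K_x}i(x,\cdot)\le V(1+d(x))$ for all $x$.
\item[(B)] $\cX$ is compact and $x\mapsto w_x$ is a continuous map into $L^\infty(Q)$.
\end{itemize}
Condition (B) implies (A), and (A) implies (A$'$). Condition (B) holds, for instance, if both alphabets are compact and $w_x(y)$ is jointly continuous. It also implies the compactness and continuity assumptions of~\cite{FBS}.

\section{Second-Order Term}\label{sec:main}

\begin{theorem}\label{thm:order}
Suppose (A) holds and let $\eps\in(0,1)$. Put $a:=\eps/2$ and $b:=2\sqrt{\log(4/(1-\eps))}$. There is a constant $c$, depending only on $\eps$ and $V$, such that for all $n\ge1$,
\[
nI^*-n\,\omega\Big(\frac b{\sqrt n}\Big)-c\sqrt n\ \le\ \log M^*(n,\eps)\ \le\ nI^*-n\,\omega\Big(\frac a{\sqrt n}\Big)+c\sqrt n .
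\]
\end{theorem}

By \eqref{eq:concave}, the difference $nI^*-\log M^*(n,\eps)$ thus lies between two constant multiples of $n\,\omega(1/\sqrt n)$, up to $O(\sqrt n)$. Our main result closes the gap between the constants when (B) holds and the modulus dominates.

\begin{theorem}\label{thm:dichotomy}
Suppose (B) holds and let $\eps\in(0,1)$.
\begin{itemize}
\item[(a)] If a certificate exists, then $\log M^*(n,\eps)=nI^*+O(\sqrt n)$.
\item[(b)] If no certificate exists, then $\omega(\delta)\to0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\to0$, and
\[
\log M^*(n,\eps)=nI^*-(1+o(1))\,n\,\omega\Big(\frac{\kappa}{\sqrt n}\Big),\qquad
\kappa:=\Phi^{-1}\Big(\frac{1+\eps}2\Big).
\]
\end{itemize}
\end{theorem}

In case (b), the second-order term is negative however small $\eps$ is, whereas the normal approximation predicts a positive term for $\eps<1/2$. Proposition~\ref{prop:orders} below shows that every order $n^\alpha$ with $1/2<\alpha<1$ occurs. Proposition~\ref{prop:generic} shows that case (b) is generic among positive continuous channels on the circle that preserve the uniform distribution.

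The next two theorems concern standard channel models. The first describes the simulation of thermal light, as seen by a photon counter, with pulses of chosen intensities. Let $\mathsf I_0$ and $\mathsf K_0$ be the modified Bessel functions, and put
\[
\Gamma:=\int_0^\infty z^3\,\frac{\mathsf K_0(z)}{\mathsf I_0(z)}\,dz\approx1.0 .
\]

\begin{theorem}\label{thm:poisson}
Let $\cX=[0,\infty)$, let $K_x$ be the Poisson distribution with mean $x$, and let $Q$ be the geometric distribution on $\{0,1,\dots\}$ with mean $s>0$. For every $\eps\in(0,1)$,
\[
\log M^*(n,\eps)=nI^*-(\Gamma+o(1))\,\frac{s}{1+s}\left(\log\frac{\sqrt{1+s}+1}{\sqrt{1+s}-1}\right)^{2}\frac{n}{\log^2 n}.
\]
\end{theorem}

\begin{theorem}\label{thm:gauss}
Let the inputs be restricted to $|x|\le x_{\max}$, let $Q=P_0K$ for some input distribution $P_0$, and let $\eps\in(0,1)$.
\begin{itemize}
\item[(a)] For the AWGN channel $K_x=\mathcal N(x,1)$ and the noncoherent Rayleigh fading channel $K_x=\mathcal{CN}(0,1+|x|^2)$, we have $\log M^*(n,\eps)=nI^*+O(\sqrt n)$.
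\item[(b)] Let $K$ be the AWGN channel followed by clipping to $[-y_{\max},y_{\max}]$, where $0<y_{\max}<\infty$. Suppose that $P_0$ dominates a positive multiple of Lebesgue measure on some nondegenerate interval. Then Theorem~\ref{thm:dichotomy}(b) applies, and there is a constant $C$ such that for all large $n$,
\[
\log M^*(n,\eps)\le nI^*-n^{1-C/\log\log n}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
We do not determine the coefficient of $\sqrt n$ in Theorems~\ref{thm:dichotomy}(a) and~\ref{thm:gauss}(a).
\end{remark}

Theorem~\ref{thm:order} is the combination of Theorem~\ref{thm:direct}(a) in Section~\ref{sec:direct} and Theorem~\ref{thm:converse}(a) in Section~\ref{sec:converse}. Theorems~\ref{thm:poisson} and~\ref{thm:gauss} are proven in Section~\ref{sec:examples}. To deduce Theorem~\ref{thm:dichotomy}, we need two lemmas on the moduli.

\begin{lemma}[Duality]\label{lem:dual}
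Suppose (B) holds. For every $\delta>0$, there is $g\in L^2(Q)$ with $Q(g)=0$, $\norm g\le\bo(\delta)/\delta$ and
\begin{equation}\label{eq:dual}
d(x)\ge I^*-\bo(\delta)+\delta\norm g+Kg(x)\quad\text{for all }x.
\end{equation}
If a certificate exists, then $\bo(\delta)=O(\delta)$. Otherwise $\bo(\delta)/\delta\to\infty$ as $\delta\to0$.
\end{lemma}
\begin{proof}
Let $L^2_0$ be the space of centered functions in $L^2(Q)$, and let $R:=I^*-\bo(\delta)$. The subsets
\[
\{(w_P-1,r):P\text{ an input distribution},\ r\ge P(d)\},\qquad \{(h,r):\norm h<\delta,\ r<R\}
\]
of $L^2_0\times\mathbb R$ are convex and disjoint, and the second is open. Separating them gives $(g,\alpha)\ne0$ with $\alpha\ge0$ and
\[
\alpha P(d)-PK(g)\ge\alpha R+\delta\norm g\quad\text{for all }P.
\]
If $\alpha=0$, an input with $PK=Q$ forces $g=0$, which is impossible. So we may take $\alpha=1$. Point masses now give \eqref{eq:dual}, and the inputs with $PK=Q$ give $\delta\norm g\le\bo(\delta)$.

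A certificate $g$ yields $P(d)\ge I^*-\norm g\chi(P)$, so $\bo(\delta)\le\delta\norm g$. Conversely, $\bo(\delta)/\delta$ is monotone by \eqref{eq:concave}. If it stays bounded as $\delta\to0$, the functions in \eqref{eq:dual} converge weakly along a sequence $\delta\to0$. Their limit is a certificate because every $w_x$ lies in $L^2(Q)$.
\end{proof}

\begin{lemma}[Consequences of compactness]\label{lem:compact}
Suppose (B) holds and let $\eta\in(0,1)$.
\begin{itemize}
\item[(i)] There is a finite partition $(E_l)$ of $\cY$ into sets of positive $Q$-measure such that for all $P$,
\[
\norm{w_P-1}_\infty\le\eta+\max_l\frac{|PK(E_l)-Q(E_l)|}{Q(E_l)}.
\]
Consequently, $H(P)\to0$ implies $\norm{w_P-1}_\infty\to0$.
\item[(ii)] For all small $\delta$, we have $(1-\eta)\bo(2\delta)\le\omega(\delta)\le(1+\eta)\bo(2\delta)$.
\item[(iii)] The infimum in the definition of $\bo(\delta)$ is attained for every $\delta\ge0$, and $\omega(\delta)\to0$ as $\delta\to0$.
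\end{itemize}
\end{lemma}
\begin{proof}
(i) Cover the compact set $\{w_x\}\subset L^\infty(Q)$ by finitely many balls of radius $\eta/2$ centered at simple functions. Choose a partition on whose cells all the centers are almost everywhere constant. Then every $w_x$ is within $\eta$ of its cell averages $K_x(E_l)/Q(E_l)$. Integration with respect to $P$ gives the bound. The consequence follows from $|PK(E_l)-Q(E_l)|\le H(P)$, since $\eta$ is arbitrary.

(ii) We have $w_P-1=(\sqrt{w_P}-1)(\sqrt{w_P}+1)$. By (i), it follows that $2(1-\eta)H(P)\le\chi(P)\le2(1+\eta)H(P)$ whenever $H(P)$ is small. Thus $\bo(2(1-\eta)\delta)\le\omega(\delta)\le\bo(2(1+\eta)\delta)$ for small $\delta$, and \eqref{eq:concave} applies.

(iii) The input distributions form a weakly compact set. The functions $d(x)=Q(w_x\log w_x)$ and $Kg$, for $g\in L^2(Q)$, are continuous. Hence $P(d)$ is weakly continuous and $\chi(P)=\sup\{P(Kg):g\in L^2_0,\ \norm g\le1\}$ is lower semicontinuous, which gives attainment. If $H(P_j)\to0$, every weak limit point $P$ of $(P_j)$ satisfies $PK=Q$. So $\liminf_j P_j(d)\ge I^*$, and therefore $\omega(\delta)\to0$.
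\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If a certificate exists, the lemmas give $\omega(\delta)=O(\delta)$, and Theorem~\ref{thm:order} proves (a). Otherwise they give the two limits stated in (b). For $0<\kappa_1<\kappa<\kappa_2$, Theorems~\ref{thm:direct}(b) and~\ref{thm:converse}(b) below and \eqref{eq:concave} yield
\[
\frac{\kappa_1}{\kappa}\,n\,\bo\Big(\frac{2\kappa}{\sqrt n}\Big)-O(\sqrt n)\le nI^*-\log M^*(n,\eps)\le\frac{\kappa_2}{\kappa}\,n\,\bo\Big(\frac{2\kappa}{\sqrt n}\Big)+O(\sqrt n).
\]
The terms $O(\sqrt n)$ are negligible because $\bo(\delta)/\delta\to\infty$. We let $\kappa_1$ and $\kappa_2$ tend to $\kappa$ and apply Lemma~\ref{lem:compact}(ii).
\end{proof}

\section{Direct Results}\label{sec:direct}

The constants $a$, $b$ and $\kappa$ keep their meaning from Section~\ref{sec:main}.

\begin{theorem}\label{thm:direct}
\begin{itemize}
\item[(a)] Under (A), there is $c=c(\eps,V)$ such that $\log M^*(n,\eps)\le nI^*-n\,\omega(a/\sqrt n)+c\sqrt n$ for all $n$.
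\item[(b)] Under (B), $\log M^*(n,\eps)\le nI^*-n\,\bo(2\kappa_1/\sqrt n)+O(\sqrt n)$ for every $\kappa_1\in(0,\kappa)$.
\end{itemize}
\end{theorem}

We draw the codebook from an input distribution that depends on $n$ and need not induce $Q$. The following lemma is a variant of the bound in~\cite{Hayashi}, with the information density taken relative to the target.

\begin{lemma}[Soft covering]\label{lem:cover}
For all $\eta>0$ and $V<\infty$, there is $c=c(\eta,V)$ with the following property. If
\[
\int K_x(i(x,\cdot)^2)\,P(dx)\le V\quad\text{and}\quad\TV{(PK)^n-Q^n}\le\eps-\eta,
\]
then $\log M^*(n,\eps)\le nP(d)+c\sqrt n$.
\end{lemma}
\begin{proof}
Let $t>0$ and draw $M:=\lceil\exp(nP(d)+2t)\rceil$ codewords independently from $P^n$. Split the density of $P_\cC$ with respect to $Q^n$ as $f_1+f_2$, where
\[
f_1(y^n):=\frac1M\sum_{m=1}^M e^{i(C(m),y^n)}\,1_{i(C(m),y^n)\le nP(d)+t}.
\]
The density of $(PK)^n$ is $\E f_1+\E f_2$. For the atypical part, Chebyshev's inequality gives
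\[
\tfrac12\,\E\,Q^n(|f_2-\E f_2|)\le\E\,Q^n(f_2)\le nV/t^2.
\]
For the typical part, the Cauchy--Schwarz inequality and the independence of the codewords give
\[
\big(\E\,Q^n(|f_1-\E f_1|)\big)^2\le Q^n(\operatorname{Var}f_1)\le e^{nP(d)+t}/M\le e^{-t}.
\]
Hence $\E\TV{P_\cC-(PK)^n}\le nV/t^2+e^{-t/2}$. This is at most $\eta/2$ if $t=\tau\sqrt n$ with $\tau=\tau(\eta,V)$ large enough. The triangle inequality completes the proof.
\end{proof}

\begin{remark}
Replacing one codeword changes $\TV{P_\cC-Q^n}$ by at most $1/M$. As in~\cite{LCV}, McDiarmid's inequality shows that the codebook in this proof exceeds distance $\eps$ with probability at most $\exp(-M\eta^2/2)$. At positive rates, the doubly exponential reliability of~\cite{Cuff,FBS} is therefore retained.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
(a) Choose $P$ with $H(P)\le a/\sqrt n$ and $P(d)\le I^*-\omega(a/\sqrt n)+1/n$. By \eqref{eq:product}, Lemma~\ref{lem:cover} applies with $\eta=\eps/2$.

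(b) Let $P_n$ attain the infimum in $\bo(2\kappa_1/\sqrt n)$, and put $h_n:=w_{P_n}-1$. Lemma~\ref{lem:compact}(i) gives $\norm{h_n}_\infty\to0$. Consider any subsequence along which $\sqrt n\norm{h_n}$ converges, say to $\sigma\le2\kappa_1$. Under $Q^n$, the variables $\log(1+h_n(Y_j))$ are independent and uniformly small, with mean $-(\frac12+o(1))\norm{h_n}^2$ and variance $(1+o(1))\norm{h_n}^2$. By Lindeberg's theorem, their sum $Z_n$ converges in distribution to $Z\sim\mathcal N(-\sigma^2/2,\sigma^2)$. Along the subsequence, we therefore have
\[
\TV{(P_nK)^n-Q^n}=\E[1-e^{Z_n}]^+\to\E[1-e^Z]^+=2\Phi(\sigma/2)-1.
\]
So the limit superior of the left side over all $n$ is at most $2\Phi(\kappa_1)-1<\eps$. For large $n$, Lemma~\ref{lem:cover} applies with a fixed $\eta>0$.
\end{proof}

\section{Converse Results}\label{sec:converse}

\begin{theorem}\label{thm:converse}
\begin{itemize}
\item[(a)] Under (A$'$), there is a constant $c$ such that $\log M^*(n,\eps)\ge nI^*-n\,\omega(b/\sqrt n)-c\sqrt n$ for all $n$. It depends only on $\eps$, $V$ and an upper bound on $I^*$.
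\item[(b)] Under (B), $\log M^*(n,\eps)\ge nI^*-n\,\bo(2\kappa_2/\sqrt n)-O(\sqrt n)$ for every $\kappa_2>\kappa$.
\end{itemize}
\end{theorem}

Under (A) we have $I^*\le\sqrt V$, so the constant in (a) then depends only on $\eps$ and $V$.

For a word $x^n$, let $\hat P$ denote its empirical distribution. We call the word \emph{$R$-light} if $\hat P(d)<R$. The next lemma reduces the converse to finding one test that separates the target from all light words.

\begin{lemma}[Reduction to a test]\label{lem:test}
Suppose (A$'$) holds. Let $0\le R\le I^*$, $\beta\ge0$ and $\eta>0$. Suppose that a measurable set $A\subseteq\cY^n$ satisfies $Q^n(A)\ge\eps+\beta+\eta$, and that $K_{x^n}(A)\le\beta$ for all $R$-light words $x^n$. Then $\log M^*(n,\eps)\ge nR-c\sqrt n$, where $c$ depends only on $\eta$, $V$ and an upper bound on $I^*$.
\end{lemma}
\begin{proof}
Let $t>0$ and consider a codebook with $\log M\le nR-2t$. Put
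\[
D_m:=\{y^n:i(C(m),y^n)>nR-t\},\qquad A':=A\setminus\bigcup_{m=1}^M D_m .
\]
Markov's inequality gives $Q^n(D_m)\le e^{t-nR}$, so $Q^n(A')\ge Q^n(A)-e^{-t}$. If $C(m)$ is $R$-light, then $K_{C(m)}(A')\le\beta$. Otherwise, under $K_{C(m)}$ the information density has mean $nR+u$ for some $u\ge0$, and variance at most $V(n+nR+u)$. Chebyshev's inequality then gives
\[
K_{C(m)}(A')\le1-K_{C(m)}(D_m)\le\frac{V(n+nR+u)}{(t+u)^2}\le\frac{nV(1+I^*)}{t^2}+\frac Vt .
\]
Averaging over $m$, we obtain
\[
Q^n(A')-P_\cC(A')\ge\eps+\eta-e^{-t}-\frac{nV(1+I^*)}{t^2}-\frac Vt .
\]
The right side exceeds $\eps$ if $t=\tau\sqrt n$ with a sufficiently large constant $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(a)]
Put $\delta:=b/\sqrt n$, $R:=I^*-\omega(\delta)$ and $\mathcal M:=\{w_P:P(d)<R\}$. If $\mathcal M$ is empty, Lemma~\ref{lem:test} applies with $A=\cY^n$ and $\beta=0$. Otherwise $\mathcal M$ is a convex set of densities whose Hellinger distance from $Q$ exceeds $\delta$. Thus $Q(\sqrt p)\le1-\delta^2/2$ for all $p\in\mathcal M$, and $\xi:=\delta^2/4<1$.

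On the weak$^*$ compact convex set $\mathcal G:=\{f\in L^\infty(Q):\xi\le f\le1/\xi\}$, consider
\[
L(f,p):=Q(1/f)+Q(pf).
\]
This function is affine in $p$. It is convex and weak$^*$ lower semicontinuous in $f$, since $Q(1/f)$ is the supremum of $Q(2\sqrt q-qf)$ over bounded $q\ge0$. Under these conditions, Ky Fan's minimax theorem~\cite{Fan} states that $\min_f\sup_pL=\sup_p\min_fL$. For given $p$, let $f$ be $p^{-1/2}$ truncated to $[\xi,1/\xi]$. Then $1/f+pf\le2\sqrt p+\xi+\xi p$, so $\min_fL(f,p)\le2-\delta^2/2$. Hence there is a single $f\in\mathcal G$ for which
\[
\alpha_0:=Q(1/f),\qquad\alpha_1:=\sup_{p\in\mathcal M}Q(pf)
\]
satisfy $\sqrt{\alpha_0\alpha_1}\le(\alpha_0+\alpha_1)/2\le1-\delta^2/4$.

Let $A:=\{y^n:\prod_jf(y_j)\ge(\alpha_1/\alpha_0)^{n/2}\}$. By Markov's inequality,
\[
1-Q^n(A)\le(\alpha_0\alpha_1)^{n/2}\le e^{-b^2/4}=(1-\eps)/4 .
\]
For an $R$-light word, the inequality of arithmetic and geometric means gives $\prod_jK_{x_j}(f)\le(\hat PK(f))^n\le\alpha_1^n$. So Markov's inequality also gives $K_{x^n}(A)\le(\alpha_0\alpha_1)^{n/2}\le(1-\eps)/4$. We apply Lemma~\ref{lem:test} with $\beta=(1-\eps)/4$ and $\eta=(1-\eps)/2$.
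\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(b)]
Put $\delta:=2\kappa_2/\sqrt n$ and $R:=I^*-\bo(\delta)$, and take $g$ from Lemma~\ref{lem:dual}. If $g=0$, there are no $R$-light words and we can use $A=\cY^n$. So we consider only those $n$ for which $g\ne0$, and we put $f:=-g/\norm g$. Integrating \eqref{eq:dual} shows that
\begin{equation}\label{eq:halfspace}
P(d)\le R\quad\Longrightarrow\quad PK(f)\ge\delta .
\end{equation}
Let $P_n$ attain the infimum in $\bo(\delta)$, and put $h_n:=w_{P_n}-1$. Then $\norm{h_n}\le\delta$, while \eqref{eq:halfspace} gives $Q(h_nf)\ge\delta$. Equality holds in the Cauchy--Schwarz inequality, so $f=h_n/\delta$. Lemma~\ref{lem:compact}(i) now yields
\begin{equation}\label{eq:lindeberg}
\norm f_\infty=o(\sqrt n).
\end{equation}

Since $2\Phi(\kappa_2)-1>\eps$, we can fix $\eta\in(0,1)$ such that
\begin{equation}\label{eq:slack}
\Phi(\kappa_2)-\Phi\big(-\kappa_2/\sqrt{1+3\eta}\big)>\eps .
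\end{equation}
Let $(E_l)$ be the partition from Lemma~\ref{lem:compact}(i), which does not depend on $n$. Let $A$ be the set of all $y^n$ such that
\begin{itemize}
\item the relative frequency of each $E_l$ in $y^n$ is within $\eta Q(E_l)$ of $Q(E_l)$, and
\item $S_n:=n^{-1/2}\sum_jf(y_j)\le\kappa_2$.
\end{itemize}
The law of large numbers and Lindeberg's theorem, which applies by \eqref{eq:lindeberg}, give $Q^n(A)\to\Phi(\kappa_2)$.

Now let $x^n$ be $R$-light. If $\norm{w_{\hat P}-1}_\infty>3\eta$, then $|\hat PK(E_l)-Q(E_l)|>2\eta Q(E_l)$ for some $l$. In this case, Chebyshev's inequality gives $K_{x^n}(A)=O(1/n)$, uniformly in $x^n$.

If instead $\norm{w_{\hat P}-1}_\infty\le3\eta$, then under $K_{x^n}$ we have, by \eqref{eq:halfspace},
\[
\E S_n=\sqrt n\,\hat PK(f)\ge2\kappa_2,\qquad\operatorname{Var}S_n\le Q(w_{\hat P}f^2)\le1+3\eta .
\]
Every sequence of such words has a subsequence along which the variance converges to some $\sigma^2\le1+3\eta$. By \eqref{eq:lindeberg}, $S_n-\E S_n$ then converges in distribution to $\mathcal N(0,\sigma^2)$, where $\sigma=0$ is allowed. Since $S_n-\E S_n\le-\kappa_2$ on $A$, the two cases together give
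\[
\limsup_{n\to\infty}\ \sup_{x^n\ R\text{-light}}K_{x^n}(A)\le\Phi\big(-\kappa_2/\sqrt{1+3\eta}\big).
\]
By \eqref{eq:slack}, the hypotheses of Lemma~\ref{lem:test} hold for large $n$ with a margin independent of $n$.
\end{proof}

\section{Results for Particular Channels}\label{sec:examples}

In this section, $C$ denotes positive constants that may depend on the channel and the target and may change between occurrences. Upper bounds on $\omega$ come from the following observation.

\begin{lemma}\label{lem:minorant}
If $u\in L^2(Q)$ satisfies $Ku\le d$ and $u\ge-m$ for some $m\ge0$, then
\[
\omega(\delta)\le I^*-Q(u)+2\delta\norm u+m\delta^2 .
\]
\end{lemma}
\begin{proof}
Let $H(P)\le\delta$ and $\zeta:=\sqrt{w_P}-1$. Then $P(d)\ge PK(u)=Q(u)+2Q(\zeta u)+Q(\zeta^2u)$, and $\norm\zeta\le\delta$.
\end{proof}

\subsection{The Poisson Channel}

Here $Q(y)=(1-r)r^y$ with $r=s/(1+s)$. This target is induced by the exponential distribution $P_0$ with mean $s$. No other input induces it, because the generating function of $PK$ determines the Laplace transform of $P$. So $I^*=P_0(d)$. We put
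\[
\sigma:=\sqrt{1+s},\qquad\theta:=\frac1{\sigma+1},\qquad\lambda:=\frac\sigma s=\frac1s+\theta,\qquad\beta:=\frac\theta\lambda<1,\qquad\Lambda:=\frac{\sigma+1}{\sigma-1},
\]
and note that
\begin{equation}\label{eq:P0}
\int e^{-\theta x}F(\lambda x)\,P_0(dx)=\frac1\sigma\int_0^\infty F(t)e^{-t}\,dt .
\end{equation}
Both bounds will use functions of the form $e^{-\theta x}$ times a polynomial. The value of $\theta$ is chosen to give the orthogonality in Lemma~\ref{lem:basis}, which makes the bounds meet.

We need some classical facts~\cite{Szego}. The Laguerre polynomials $L_k(t)=\sum_j\binom kj(-t)^j/j!$ are orthonormal for the weight $e^{-t}$ on $[0,\infty)$, and
\begin{equation}\label{eq:laguerre}
|L_k(t)|\le e^{t/2}\quad(t\ge0),\qquad\int_0^\infty e^{-pt}L_k(t)\,dt=\frac{(p-1)^k}{p^{k+1}}\quad(p>0).
\end{equation}
The zeros $t_1,\dots,t_k$ of $L_k$ are positive and sum to $k^2$. The Gauss--Laguerre rule has weights $\alpha_l>0$ such that
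\begin{equation}\label{eq:gauss}
\sum_{l=1}^k\alpha_lF(t_l)\le\int_0^\infty F(t)e^{-t}\,dt\qquad\text{if }F^{(2k)}\ge0\text{ on }[0,\infty),
\end{equation}
with equality for polynomials of degree less than $2k$.

\begin{lemma}[Decomposition of the divergence]\label{lem:decomp}
Let
\[
S(t):=\int_0^\infty\frac{ve^{-\beta v}}{t+v}\,dv\in[0,1/\beta].
\]
There is a function $u(y)=y\log(1/r)+O(\log(y+2))$ such that
\[
d(x)=\lambda^{-1}e^{-\theta x}S(\lambda x)+Ku(x).
\]
Moreover, (A$'$) holds and $K_x(i(x,\cdot)^2)\le C(1+x^2)$.
\end{lemma}
\begin{proof}
Let $Y\sim K_x$, so that $d(x)=x\log x-x-\E\log(Y!\,Q(Y))$ and $\E(1-v)^Y=e^{-vx}$. Let $\psi$ be the digamma function and $\gamma$ Euler's constant, and interpret $y\psi(y)$ as $0$ at $y=0$. From $\psi(y+1)=-\gamma+\int_0^1(1-(1-v)^y)\,dv/v$, we obtain an identity known from~\cite{Grassberger}:
\[
\E[Y\psi(Y)]=x\,\E\psi(Y+1)=x\log x+x\int_1^\infty e^{-vx}\frac{dv}v=x\log x+e^{-x}-\int_1^\infty e^{-vx}\frac{dv}{v^2}.
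\]
Hence $d(x)=\int_\theta^\infty e^{-vx}v^{-2}\,dv+Ku(x)$ with
\[
u(y):=y\psi(y)-y-\log(y!\,Q(y))-1_{y=0}-\int_\theta^1(1-v)^y\frac{dv}{v^2}.
\]
Stirling's formula gives the stated growth of $u$. Writing $v^{-2}=\int_0^\infty\xi e^{-v\xi}d\xi$, we get
\[
\int_\theta^\infty e^{-vx}\frac{dv}{v^2}=\int_0^\infty\frac{\xi e^{-\theta(x+\xi)}}{x+\xi}\,d\xi=\lambda^{-1}e^{-\theta x}S(\lambda x).
\]

For the moment bounds, write $p:=K_x(\{y\})$. If $p\ge(y+2)^{-4}$, then $\log^2p\le C(1+y)$. Otherwise $p\log^2p\le C\sqrt p\le C(y+2)^{-2}$. So $\sum_yp\log^2p\le C(1+x)$. Since $i(x,y)=\log p+y\log(1/r)-\log(1-r)$, the information density has variance at most $C(1+x)$ and second moment at most $C(1+x^2)$. Finally, $S\ge0$ and the growth of $u$ imply $x\le C(1+d(x))$.
\end{proof}

\begin{lemma}[An orthogonal basis]\label{lem:basis}
There is an orthogonal basis $(g_j)_{j\ge0}$ of $L^2(Q)$ such that
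\[
Kg_j(x)=e^{-\theta x}L_j(2\lambda x),\qquad\norm{g_j}^2=\frac{1-r}{1-1/\Lambda}\,\Lambda^j,\qquad\norm{g_j}_\infty\le\frac{\Lambda^j}\theta .
\]
\end{lemma}
\begin{proof}
Let $p_-:=1-\theta=\sigma/(\sigma+1)$ and $p_+:=p_-+2\lambda=\sigma/(\sigma-1)$. Define $g_j$ by
\begin{equation}\label{eq:gen}
\sum_{y\ge0}g_j(y)z^y=\frac{(1-p_+z)^j}{(1-p_-z)^{j+1}}\qquad(|z|<1/p_-).
\end{equation}
For $|z|=1$ and real $p$, we have $|1-pz|^2=(1-p)^2+p|1-z|^2$. Since $(p_+-1)/(1-p_-)=p_+/p_-=\Lambda>1$, the right side of \eqref{eq:gen} is bounded by $\Lambda^j/\theta$ on the unit circle. Cauchy's estimate gives the bound on $\norm{g_j}_\infty$.

For $p>1$, the Laplace transform of $e^xKg_j(x)=\sum_yg_j(y)x^y/y!$ is
\[
\sum_yg_j(y)p^{-y-1}=\frac{(p-p_+)^j}{(p-p_-)^{j+1}}.
\]
By \eqref{eq:laguerre}, this is also the transform of $e^{p_-x}L_j(2\lambda x)$, which identifies $Kg_j$.

The map $g\mapsto\sqrt{1-r}\sum_yg(y)r^{y/2}\zeta^y$ is unitary from the complex space $L^2(Q)$ onto the Hardy space of the unit disc. With $\rho:=\Lambda^{-1/2}$, we have $p_-\sqrt r=\rho$ and $p_+\sqrt r=1/\rho$. So the image of $g_j$ is
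\[
\sqrt{\frac{1-r}{1-\rho^2}}\ \rho^{-j}\cdot\frac{\sqrt{1-\rho^2}}{1-\rho\zeta}\Big(\frac{\rho-\zeta}{1-\rho\zeta}\Big)^j .
\]
The functions after the dot form an orthonormal basis. Indeed, they are the images of the monomials under the unitary operator induced by the disc automorphism $\zeta\mapsto(\rho-\zeta)/(1-\rho\zeta)$.
\end{proof}

\begin{lemma}[One-sided approximation]\label{lem:approx}
For every $k\ge1$, there is a polynomial $\pi_k$ of degree less than $2k$ such that $\pi_k\le S$ on $[0,\infty)$, with equality at $t_1,\dots,t_k$, and
\[
e_k:=\int_0^\infty(S-\pi_k)(t)\,e^{-t}\,dt=\frac{\Gamma+o(1)}{4k^2}\qquad(k\to\infty).
\]
\end{lemma}
\begin{proof}
Note that $L_k(-v)\ge1$ for $v\ge0$, and put
\[
\pi_k(t):=\int_0^\infty\frac{ve^{-\beta v}}{t+v}\Big(1-\frac{L_k(t)^2}{L_k(-v)^2}\Big)dv .
\]
The integrand is a polynomial in $t$ of degree $2k-1$ whose coefficients are integrable in $v$. Clearly $\pi_k\le S$, with equality at the zeros of $L_k$. Since $L_k$ is orthogonal to the polynomial $(L_k(t)-L_k(-v))/(t+v)$, we have
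\[
\frac1{L_k(-v)}\int_0^\infty\frac{L_k(t)^2e^{-t}}{t+v}\,dt=\int_0^\infty\frac{L_k(t)e^{-t}}{t+v}\,dt=\int_0^\infty e^{-vp}\frac{p^k}{(1+p)^{k+1}}\,dp .
\]
The last step uses $1/(t+v)=\int_0^\infty e^{-p(t+v)}dp$ and \eqref{eq:laguerre}. Substituting $v=\tau/k$ and $p=k\xi$, we find
\[
k^2e_k=\int_0^\infty\!\!\int_0^\infty\frac{\tau e^{-\beta\tau/k}}{L_k(-\tau/k)}\,e^{-\tau\xi}\Big(1+\frac1{k\xi}\Big)^{-k-1}\frac{d\xi}\xi\,d\tau .
\]
For $k\ge3$, the integrand is at most $\tau e^{-\tau\xi}\xi^{-1}(1+1/(3\xi))^{-3}$. The integral of this bound over $\tau$ is $(\xi+1/3)^{-3}$, which is integrable in $\xi$. Moreover, $L_k(-\tau/k)\to\sum_j\tau^j/j!^2=\mathsf I_0(2\sqrt\tau)$ and $\int_0^\infty e^{-\tau\xi-1/\xi}\,d\xi/\xi=2\mathsf K_0(2\sqrt\tau)$. Dominated convergence gives
\[
k^2e_k\to\int_0^\infty2\tau\,\frac{\mathsf K_0(2\sqrt\tau)}{\mathsf I_0(2\sqrt\tau)}\,d\tau=\frac\Gamma4 .\qedhere
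\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Fix $\eta\in(0,1)$ and let $k_\pm:=\lfloor(1\pm\eta)\log n/(2\log\Lambda)\rfloor$.

\emph{Direct part.} Let $\tilde P_k$ be the finite measure with mass $\sigma^{-1}\alpha_le^{\beta t_l}$ at $t_l/\lambda$ for $l=1,\dots,k$. It satisfies
\begin{equation}\label{eq:Pk}
\int e^{-\theta x}F(\lambda x)\,\tilde P_k(dx)=\frac1\sigma\sum_l\alpha_lF(t_l).
\end{equation}
Every $w_x$ is in $L^2(Q)$, and hence so is $h:=\int w_x\,\tilde P_k(dx)-1$. By Lemma~\ref{lem:basis}, \eqref{eq:P0} and \eqref{eq:Pk},
\[
\sigma\,Q(hg_j)=\sum_l\alpha_lL_j(2t_l)-\int_0^\infty L_j(2t)e^{-t}\,dt .
\]
This vanishes for $j<2k$. For every $j$, the integral equals $(-1)^j$. By \eqref{eq:laguerre}, $t_l\le k^2$ and \eqref{eq:gauss}, the sum is bounded in absolute value by
\[
\sum_l\alpha_le^{t_l}\le e\sum_l\alpha_le^{(1-k^{-2})t_l}\le ek^2 .
\]
Parseval's identity therefore gives
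\[
\norm h^2=\sum_{j\ge2k}\frac{Q(hg_j)^2}{\norm{g_j}^2}\le Ck^4\Lambda^{-2k}.
\]
By Lemma~\ref{lem:approx} and the exactness of the quadrature, $\sum_l\alpha_lS(t_l)=\int_0^\infty S(t)e^{-t}dt-e_k$. So Lemma~\ref{lem:decomp} yields
\[
\tilde P_k(d)=I^*-\frac{e_k}{\sigma\lambda}+Q(hu).
\]
Now take $k=k_+$, so that $\norm h=o(1/\sqrt n)$. The total mass of $\tilde P_k$ is $1+Q(h)$. Its normalization $P_k$ thus satisfies
\[
\chi(P_k)=o(1/\sqrt n),\qquad P_k(d)=I^*-\frac{e_k}{\sigma\lambda}+o(1/\sqrt n).
\]
Applying \eqref{eq:gauss} to $F(t)=t^2e^{\beta t}$ shows that the second moment of $P_k$ stays bounded. By Lemma~\ref{lem:decomp} and \eqref{eq:product}, we may apply Lemma~\ref{lem:cover} with fixed parameters, and we get
\begin{equation}\label{eq:poisson-up}
\log M^*(n,\eps)\le nI^*-\frac{n\,e_{k_+}}{\sigma\lambda}+O(\sqrt n).
\end{equation}

\emph{Converse part.} Expand $\pi_k(t)=\sum_{j<2k}c_jL_j(2t)$. By \eqref{eq:laguerre} and $|\pi_k|\le S+(S-\pi_k)$,
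\[
|c_j|=2\Big|\int_0^\infty\pi_k(t)L_j(2t)e^{-2t}dt\Big|\le2\int_0^\infty|\pi_k(t)|e^{-t}dt\le2(1/\beta+e_k)\le C .
\]
Put $u_k:=u+\lambda^{-1}\sum_{j<2k}c_jg_j$. Then $Ku_k(x)=Ku(x)+\lambda^{-1}e^{-\theta x}\pi_k(\lambda x)\le d(x)$. Since $u$ is in $L^2(Q)$ and bounded below, \eqref{eq:P0} and Lemma~\ref{lem:basis} give
\[
Q(u_k)=I^*-\frac{e_k}{\sigma\lambda},\qquad\norm{u_k}\le C\Lambda^k,\qquad u_k\ge-C\Lambda^{2k}.
\]
For $k=k_-$, Lemma~\ref{lem:minorant} shows that $\omega(b/\sqrt n)\le e_k/(\sigma\lambda)+O(n^{-\eta/2})$. By Theorem~\ref{thm:converse}(a),
\begin{equation}\label{eq:poisson-low}
\log M^*(n,\eps)\ge nI^*-\frac{n\,e_{k_-}}{\sigma\lambda}-O(n^{1-\eta/2}).
\end{equation}
Finally, $1/(\sigma\lambda)=s/(1+s)$ and $e_{k_\pm}\sim\Gamma\log^2\Lambda/((1\pm\eta)^2\log^2n)$. The theorem follows from \eqref{eq:poisson-up} and \eqref{eq:poisson-low} as $\eta\to0$.
\end{proof}

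\subsection{Gaussian Channels}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
Let $q$ be the Lebesgue density of $Q$. For both channels, $|\log q(y)|$ and $|i(x,y)|$ are at most $C(1+|y|^2)$, so (A) holds. For the AWGN channel, $d=Ku$ with
\[
u(y):=-\log q(y)-\tfrac12\log(2\pi e).
\]
For the fading channel, $K_x(\log|y|^2)=\log(1+|x|^2)-\gamma$, so $d=Ku$ with
\[
u(y):=-\log q(y)-\log|y|^2-\gamma-\log(\pi e).
\]
In both cases, $u\in L^2(Q)$ and $I^*=Q(u)$. Also $u$ is bounded below, because $q\le1$ in the first case and $q(y)\le\exp(-|y|^2/(1+x_{\max}^2))$ in the second. Lemma~\ref{lem:minorant} gives $\omega(\delta)=O(\delta)$, and Theorem~\ref{thm:order} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
The distribution $K_x$ has density $\Phi'(y-x)$ for $|y|<y_{\max}$ and atoms of mass $a_\pm(x):=\Phi(\pm x-y_{\max})$ at $\pm y_{\max}$. The density of $Q$ with respect to Lebesgue measure plus unit masses at $\pm y_{\max}$ is bounded and bounded away from zero. So (B) holds, and for $g\in L^2(Q)$ the function $Kg$ extends to an entire function with
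\begin{equation}\label{eq:entire}
|Kg(z)|\le C\norm g\,e^{|z|^2}.
\end{equation}
The output $PK$ determines the real analytic function $P*\Phi'$ on an interval, and hence it determines $P$. Thus $I^*=P_0(d)$. Let $\mathcal I=[x_1,x_2]$ be an interval as in the hypothesis. We will show that entire functions approximate $d$ only poorly on $\mathcal I$, because $d$ has a branch point.

\emph{The branch point.} The function $d$ is the sum of $a_+\log a_++a_-\log a_-$ and an entire function. So it lifts to a holomorphic function on the universal cover of $\mathbb C\setminus Z$, where $Z$ is the zero set of $a_+a_-$. The entire function $\Phi$ has a zero. Otherwise, by $\Phi(z)+\Phi(-z)=1$, it would omit both $0$ and $1$, contrary to Picard's theorem. Continue $d$ along a loop that winds once around a zero of $a_+$ and around no other point of $Z$. We arrive at a branch
\[
\tilde d=d+2\pi\sqrt{-1}\,(m_+a_++m_-a_-),\qquad m_+\ge1,\quad m_-\ge0,
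\]
for which $\int_{\mathcal I}(\tilde d-d)\ne0$.

Identify $\mathcal I$ with its lift to the initial sheet, and let $z_1,z_2$ be the endpoints of its lift to the sheet of $\tilde d$. In a uniformizing coordinate of the cover, fix a relatively compact open disc $\Omega$ that contains both lifts. Fix $r$ such that the projection of $\Omega$ lies in $\{|z|\le r\}$. The two-constants theorem~\cite[Sec.~4.3]{Ransford} provides $\tau\in(0,1)$ such that every bounded holomorphic function $U$ on $\Omega$ satisfies
\begin{equation}\label{eq:two}
\max(|U(z_1)|,|U(z_2)|)\le\big(\sup\nolimits_{\mathcal I}|U|\big)^\tau\big(\sup\nolimits_\Omega|U|\big)^{1-\tau}.
\end{equation}

\emph{The approximation.} Let $\delta$ be small, take $g$ from Lemma~\ref{lem:dual}, and put $F:=I^*-\bo(\delta)+Kg$. Then $F\le d$ on $\cX$ and $P_0(d-F)=\bo(\delta)$, so
\begin{equation}\label{eq:L1}
\int_{\mathcal I}|F-d|\le C\,\bo(\delta).
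\end{equation}
By \eqref{eq:entire} and $\norm g\le I^*/\delta$, the $j$th Taylor coefficient of $F$ is at most $C\delta^{-1}(2e/j)^{j/2}$ in absolute value for $j\ge1$. Let
\[
m:=\Big\lceil\frac{3\log(1/\delta)}{\log\log(1/\delta)}\Big\rceil .
\]
For small $\delta$, the Taylor polynomial of degree $m$ then differs from $F$ by at most $1$ on $\{|z|\le r\}$. By \eqref{eq:L1}, its norm in $L^1(\mathcal I)$ is at most $C$. Expand it in the Legendre polynomials of $\mathcal I$. The one of degree $j$ is bounded by $1$ on $\mathcal I$ and by $C^j$ on $\{|z|\le r\}$, and its coefficient is at most $C(2j+1)$ in absolute value. It follows that $|F|\le C^m$ on $\{|z|\le r\}$.

Let $U$ be the primitive of $F-d$ on the cover with $U(x_1)=0$. Then $|U|\le C\,\bo(\delta)$ on $\mathcal I$ and $|U|\le C^m$ on $\Omega$. By \eqref{eq:two},
\[
0<\Big|\int_{\mathcal I}(\tilde d-d)\Big|=|U(z_2)-U(z_1)-U(x_2)|\le C^m\,\bo(\delta)^\tau .
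\]
The integral does not depend on $\delta$. Therefore
\[
\omega(\delta)\ge\bo(\delta)\ge\exp\Big(-\frac{C\log(1/\delta)}{\log\log(1/\delta)}\Big).
\]
By Lemma~\ref{lem:dual}, no certificate exists, and Theorem~\ref{thm:dichotomy}(b) gives the claim.
\end{proof}

\subsection{Channels Without a Certificate}

We first show that concavity is essentially the only restriction on the second-order term in Theorem~\ref{thm:dichotomy}(b).

\begin{proposition}\label{prop:orders}
Let $\phi:[0,1]\to[0,\infty)$ be continuous, concave and increasing, with $\phi(0)=0$ and $\phi(\delta)/\delta\to\infty$ as $\delta\to0$. There are a channel with four output letters and a target satisfying (B) such that for all $\eps\in(0,1)$,
\[
\log M^*(n,\eps)=nI^*-(1+o(1))\,n\,\phi(2\kappa/\sqrt n).
\]
In particular, $\phi(\delta)=\delta^{2-2\alpha}$ gives the order $n^\alpha$ for any $\alpha\in(1/2,1)$.
\end{proposition}
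\begin{proof}
Let $D(t):=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$, and choose $\rho_0\in(0,1)$ with $D(\rho_0)+\phi(\rho_0)<D(1/2)$. For $\rho\in[0,\rho_0]$, define $t(\rho)\in(0,1/2]$ by $D(t(\rho))=D(1/2)-D(\rho)-\phi(\rho)$. Let $\cX:=\{\pm1\}\times[0,\rho_0]$, let $Q$ be uniform on $\{\pm1\}^2$, and put
\[
w_{(\pm1,\rho)}(y_1,y_2):=(1\pm t(\rho)y_1)(1+\rho y_2).
\]
Then $d(\pm1,\rho)=D(1/2)-\phi(\rho)$ and $\chi(P)\ge PK(y_2)=P(\rho)$. By Jensen's inequality, $\chi(P)\le\delta\le\rho_0$ implies $P(d)\ge D(1/2)-\phi(\delta)$. The uniform distribution on the two points $(\pm1,\delta)$ attains this bound. Hence $I^*=D(1/2)$ and $\bo=\phi$ on $[0,\rho_0]$. By Lemma~\ref{lem:dual} there is no certificate, and the claim follows from Theorem~\ref{thm:dichotomy}(b) and Lemma~\ref{lem:compact}(ii).
\end{proof}

Finally, let $\cX=\cY=\mathbb R/2\pi\mathbb Z$ and let $Q$ be uniform. All integrals below are with respect to the uniform distribution. Let $\mathcal W$ be the set of positive continuous functions $w(x,y)$ that integrate to $1$ in each variable separately. With the supremum norm, $\mathcal W$ is a Baire space, and each of its elements is a channel satisfying (B).

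\begin{proposition}\label{prop:generic}
The channels in $\mathcal W$ that have a certificate form a meager set.
\end{proposition}
\begin{proof}
Let $\mathcal W_m$ be the set of channels with a certificate of norm at most $m$. We show that it is closed and has empty interior.

Suppose that channels in $\mathcal W_m$ converge to $w\in\mathcal W$. Along a subsequence, their certificates converge weakly to some $g$, and their optimal inputs converge weakly to some $P$. For the limit channel we get $PK=Q$ and $d\ge P(d)+Kg\ge I^*+Kg$. So $\mathcal W_m$ is closed.

By Fej\'er's theorem, the trigonometric polynomials in $\mathcal W$ are dense. Let $w^0$ be one of them, let $N$ exceed its degree, and put $w^1:=w^0+\eta\cos(Nx)\cos(Ny)$. Write $d^1$ for the corresponding function $d$. A Taylor expansion of $t\log t$ and the Riemann--Lebesgue lemma give
\[
\int d^1(x)\cos(2Nx)\,dx=\frac{\eta^2}{16}\iint\frac1{w^0}+O(\eta^3)+o(1)\qquad(N\to\infty),
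\]
where $O(\eta^3)$ is uniform in $N$. So for every small $\eta>0$, we can fix $N$ such that this integral is positive. For small $\xi>0$, the function
\[
w^2(x,y):=w^1(x,y)+\xi\sum_{j\ge1}2^{-j}\cos(jx-(j+N)y)
\]
is in $\mathcal W$. For this channel, $PK=Q$ forces all nonconstant Fourier coefficients of $P$ to vanish, as one sees from the output frequencies above $N$. So the uniform input is optimal, and any certificate satisfies $d=I^*+Kg$ almost everywhere. Since $w^1$ has degree $N$ in $x$, membership of $w^2$ in $\mathcal W_m$ would imply $|\int d(x)\cos(2Nx)\,dx|\le\xi m$. This fails for small $\xi$, because $d\to d^1$ uniformly as $\xi\to0$. Hence there are channels outside $\mathcal W_m$ arbitrarily close to $w^0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Birge} L.~Birg\'e, ``Approximation dans les espaces m\'etriques et th\'eorie de l'estimation,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~65, 1983.
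\bibitem{BlochLaneman} M.~R. Bloch and J.~N. Laneman, ``Strong secrecy from channel resolvability,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.
\bibitem{Cuff} P.~Cuff, ``Soft covering with high probability,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{DonohoLiu} D.~L. Donoho and R.~C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Ann. Statist.}, vol.~19, no.~2, 1991.
\bibitem{Fan} K.~Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~39, 1953.
\bibitem{FBS} M.~Frey, I.~Bjelakovi\'c and S.~Sta\'nczak, ``Resolvability on continuous alphabets,'' arXiv:1801.03964, 2018.
\bibitem{Grassberger} P.~Grassberger, ``Entropy estimates from insufficient samplings,'' arXiv:physics/0307138, 2003.
\bibitem{HanVerdu} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.
\bibitem{Hayashi} M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.
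\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han and T.~Weissman, ``Minimax estimation of functionals of discrete distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015.
\bibitem{LeCam} L.~Le~Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{LCV} J.~Liu, P.~Cuff and S.~Verd\'u, ``$E_\gamma$-resolvability,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~5, 2017.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.
\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{vdV} A.~van der Vaart, ``On differentiable functionals,'' \emph{Ann. Statist.}, vol.~19, no.~1, 1991.
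\bibitem{WH} S.~Watanabe and M.~Hayashi, ``Strong converse and second-order asymptotics of channel resolvability,'' in \emph{Proc. IEEE ISIT}, 2014; arXiv:1404.5507.
\bibitem{WuVerdu} Y.~Wu and S.~Verd\'u, ``The impact of constellation cardinality on Gaussian channel capacity,'' in \emph{Proc. Allerton Conf.}, 2010.
\bibitem{WuYang} Y.~Wu and P.~Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.
\bibitem{Wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.
\bibitem{Yagi} H.~Yagi, ``Channel resolvability theorems for general sources and channels,'' arXiv:1701.08362, 2017.
\end{thebibliography}

\end{document}
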